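\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\real}{\mathbb R}
\newcommand{\Fa}{\mathcal F}
\newcommand{\spc}{\mathcal S}
\newcommand{\Un}{\mathcal U_n}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\G}{\mathbf G}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\Ub}{\mathbf U}
\newcommand{\W}{\mathbf W}
\newcommand{\I}{\mathbf I}
\newcommand{\eb}{\mathbf e}
\newcommand{\xib}{\bm\xi}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cs}{\mathcal S_{Y\mid\X}}

\title{\bf Ensemble Conditional Variance Estimation in Growing Dimension:\\ Necessary and Sufficient Conditions for Consistency}
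\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{ensemble conditional variance estimator} (\texttt{ECVE}) of Fertl and Bura is known to recover a $k$-dimensional central subspace when the model is smooth and the number $p$ of predictors is fixed. We determine when it is consistent if $p$ varies with the sample size $n$. Over a class of models that requires neither smoothness nor the linearity condition, all near minimizers of the \texttt{ECVE} criterion with bandwidth $h_n$ are consistent if and only if
\[
h_n\to0,\qquad nh_n^{k/2}\to\infty,\qquad p\log(1/h_n)/n\to0 .
\]
When the last ratio has a finite positive limit, however small, even the exact minimizer can fail in a Gaussian model with an analytic variance function. Bandwidths of the recommended order therefore work precisely for $p=o(n/\log n)$. A larger bandwidth reaches $p=o(n)$, which no estimator can exceed. A sparse version of these results covers $p\gg n$.
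\end{abstract}

\section{Introduction}\label{sec:intro}

For each $n$ we observe $n$ independent copies of a pair $(\X,Y)\in\real^p\times\real$ that follows the sufficient dimension reduction model
\begin{equation}\label{model}
Y=g(\B^T\X,\epsilon).
\end{equation}
The error $\epsilon$ is independent of $\X$, the link $g$ is unknown, and $\B$ has $k$ orthonormal columns. The target is $\spn\{\B\}$. If this space is contained in every subspace for which such a representation holds, it is the \textit{central subspace} $\cs$ \cite{Cook}. We keep $k$ fixed and let $p$ depend on $n$.

Forward regression methods estimate all of $\cs$ without assuming that $\E(\X\mid\B^T\X)$ is linear. They include \texttt{csMAVE} \cite{WX}, kernel dimension reduction \cite{FBJ} and ensemble \texttt{MAVE} \cite{YL}. Efficient estimation is treated in \cite{MZ}. In all these works $p$ is fixed.

Fertl and Bura \cite{FB} introduced \texttt{ECVE}, which minimizes the average variance of transformed responses within slices of squared width $h_n$. Their main result \cite[Thm.~11]{FB} is its consistency for fixed $p$. It assumes a compactly supported $C^2$ predictor density, $C^2$ conditional moments, a Lipschitz kernel, $h_n\to0$ and $nh_n^{k/2}/\log n\to\infty$. They point out that the method can formally be run when $n$ is small relative to $p$, and leave that regime open.

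More is known about inverse regression in growing dimension. Under linearity, coverage and regularity conditions, sliced inverse regression is consistent if and only if $p/n\to0$ \cite{LZL}. Its minimax theory is in \cite{LLHL}, and \cite{LZLi} obtains consistency for $p=o(n)$ for further inverse moment methods, again under linearity. For Gaussian or spherical predictors and general links, the sample sizes needed by efficient algorithms are studied in \cite{DLB,LM}. Without computational constraints a sample size of order $p$ is typical there \cite{LM}. These results do not say how much local smoothing a forward method can afford as $p$ grows.

In this paper we answer that question for \texttt{ECVE} by a necessary and sufficient condition (Theorem~\ref{main}). For fixed $p$ it contains \cite[Thm.~11]{FB} and removes the smoothness, the compact support and the factor $\log n$. For growing $p$ a third requirement, $p\log(1/h_n)=o(n)$, appears. Logarithms of this kind often come from a crude covering argument. This one is necessary.

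Several of our tools are borrowed. The covering lemma and its use with bounded differences come from kernel regression theory \cite{DK}. Spurious projections of Gaussian data for $p$ proportional to $n$ are studied in \cite{BKN,MoZ}. In particular, \cite{MoZ} uses second moment arguments and has an outer bound with an entropy cost of order $(p/n)\log(1/\delta)$ at resolution $\delta$. Our spurious projections occur although $p/n\to0$, and they are periodic at the scale of a slice, like the distributions in \cite{BRST}. Combining a weak second moment bound with concentration is Frieze's device \cite{Frieze}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:pop} describes the models and Section~\ref{sec:est} the estimator. The main results are in Section~\ref{sec:cons}, and their consequences for the bandwidth in Section~\ref{sec:band}. Section~\ref{sec:disc} lists what remains open. All theorems are proved in the Appendix.

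\section{Preliminaries}\label{sec:prelim}

The symbol $\|\cdot\|$ stands for the Euclidean, Frobenius or Hilbert space norm. We write $\spc(p,k)$ for the $p\times k$ matrices with orthonormal columns, and $d(\Ub,\Ub')=\|\Ub\Ub^T-\Ub'\Ub'^T\|$. Integers $k<s\le p$ are given, where $s=s_n$ and $p=p_n$, and
\[
\Un=\{\Ub\in\spc(p,k):\ \Ub\text{ has at most $s$ nonzero rows}\}.
\]
The case $s=p$ is the unrestricted problem of \cite{FB}. We assume that either $p$ is constant or $p\ge2k$ for all $n$, so that $r=\min(p,2k)$ is constant. The dependence of $\X$, $Y$ and $\B$ on $n$ is suppressed.

\subsection{Ensembles}

As in \cite{YL,FB}, an ensemble is a family $\Fa=\{f_t:t\in\Omega_T\}$ of transformations of the response, with a probability measure $F_T$ on $\Omega_T$. We take $f_t(y)$ to be real or complex, jointly measurable and uniformly bounded. After rescaling, $|f_t|\le1$. Then
\[
\Phi(y)=(f_t(y))_{t\in\Omega_T}
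\]
takes values in the unit ball of a separable subspace of $L^2(F_T)$, which we regard as a real Hilbert space.

\begin{definition}
The ensemble is separating if $\E\Phi(Y)$ determines the law of $Y$.
\end{definition}

The indicator ensemble $f_t(y)=1_{\{y\le t\}}$ and the Fourier ensemble $f_t(y)=e^{ity}$ are separating if $F_T$ has a positive density on $\real$.

\section{Ensemble CVE in growing dimension}\label{sec:pop}

The population criterion is
\begin{equation}\label{L}
L(\Ub)=\E\|\Phi(Y)-\E(\Phi(Y)\mid\Ub^T\X)\|^2,\qquad\Ub\in\spc(p,k).
\end{equation}
This is the objective of \cite{FB}, who parametrize it by a basis of $\spn\{\Ub\}^\perp$. Our assumptions involve only $r$-dimensional projections of $\X$.

\begin{description}
\item[(R.1)] Model \eqref{model} holds for every $n$, with $\B\in\Un$.
\item[(R.2)] There is a set $\mathcal C$ of laws of pairs $(\xib,Y)\in\real^r\times\real$, compact in total variation, under each of which $\xib$ has a Lebesgue density. It contains the law of $(\W^T\X,Y)$ for every $n$ and every $\W\in\spc(p,r)$ whose first $k$ columns are $\B$.
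\item[(R.3)] Let $\A_0$ consist of the first $k$ columns of $\I_r$. Under each law in $\mathcal C$, the function $\A\mapsto\E\|\Phi(Y)-\E(\Phi(Y)\mid\A^T\xib)\|^2$ on $\spc(r,k)$ is minimal exactly when $d(\A,\A_0)=0$.
\end{description}

\begin{definition}
A sequence of models is regular if it satisfies (R.1)--(R.3).
\end{definition}

Assumption (R.2) keeps the projections from degenerating as $n$ grows, and (R.3) keeps the signal from vanishing. To give examples, call the link \textit{degenerate} on an open set $\Omega\subseteq\real^k$ if there is $a\ne0$ such that, for each $t\in\real$, the variables $g(z+ta,\epsilon)$ and $g(z,\epsilon)$ have the same law for almost all $z\in\Omega\cap(\Omega-ta)$.

\begin{thm}\label{examples}
Assume (R.1), with $g$ and the law of $\epsilon$ not depending on $n$, and let $\Fa$ be separating. The sequence is regular in each of the following cases.
\begin{itemize}
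\item[(a)] The law of $(\X,Y)$ and the matrix $\B$ are fixed, $\X$ has a density, and $\cs=\spn\{\B\}$.
\item[(b)] $\X=\X'+\sigma\G$, where $\sigma>0$ is fixed, $\G\sim N(0,\I_p)$ is independent of $\X'$, and $\sup_n\sup_{\|u\|=1}\E(u^T\X')^2<\infty$. The link is not degenerate on $\real^k$.
\item[(c)] $\X$ is centered and log-concave, and the eigenvalues of its covariance lie in a fixed compact subset of $(0,\infty)$. The link is not degenerate on any ball about the origin.
\end{itemize}
In (a), separation can be replaced by the conditions of \cite{FB}: the mean subspaces $\spc_t=\spc_{\E(f_t(Y)\mid\X)}$ span $\cs$, and $F_T\{t':\spc_{t'}=\spc_t\}>0$ whenever $\spc_t\ne\{0\}$.
\end{thm}

Case (a) covers the setting of \cite[Thm.~11]{FB}. In (b) the law of $\X'$ is otherwise arbitrary, so linearity may fail. The link may be discontinuous in all three cases.

\begin{thm}\label{ident}
For a regular sequence and every $d_0>0$,
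\[
\inf_n\ \inf\{L(\Ub)-L(\B):\Ub\in\spc(p,k),\ d(\Ub,\B)\ge d_0\}>0 .
\]
In particular, $\spn\{\B\}=\cs$ whenever the central subspace exists.
\end{thm}

\section{Estimation of the ensemble CVE}\label{sec:est}

The following condition on the kernel is in force from now on.
\begin{description}
\item[(K)] $K:[0,\infty)\to[0,\infty)$ is continuous and nonincreasing, and $0<\int_{\real^k}K(\|z\|^2)\,dz<\infty$.
\end{description}
Let $h_n>0$ be deterministic. Let $t_1,\dots,t_{m_n}$ be an i.i.d.\ sample from $F_T$, independent of the data, where $m_n\to\infty$ at any rate. Put
\begin{gather}
w_{ij}=\frac{K(\|\Ub^T(\X_i-\X_j)\|^2/h_n)}{\sum_{l=1}^nK(\|\Ub^T(\X_i-\X_l)\|^2/h_n)},\notag\\
L_{n,\Fa}(\Ub)=\frac1{nm_n}\sum_{l=1}^{m_n}\sum_{i=1}^n\Big(\sum_jw_{ij}|f_{t_l}(Y_j)|^2-\Big|\sum_jw_{ij}f_{t_l}(Y_j)\Big|^2\Big).\label{Ln}
\end{gather}
\texttt{ECVE} minimizes \eqref{Ln} over $\Un$. For $s=p$ this is the estimator of \cite{FB} without any change. As is usual for M-estimators \cite[Thm.~5.7]{vdV}, we allow a vanishing optimization error.

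\begin{definition}
\texttt{ECVE} is consistent for a sequence of models if, for all numbers $0\le\Delta_n\to0$,
\[
\sup\Big\{d(\Ub,\B):\Ub\in\Un,\ L_{n,\Fa}(\Ub)\le\min_{\Un}L_{n,\Fa}+\Delta_n\Big\}\to0\quad\text{in probability.}
\]
\end{definition}

The choice $\Delta_n=0$ gives the exact minimizers. The conditions on the bandwidth are as follows.
\begin{description}
\item[(H.1)] $h_n\to0$.
\item[(H.2)] $nh_n^{k/2}\to\infty$.
\item[(H.3)] $\displaystyle\Gamma_n:=\frac sn\log\frac{ep}{s\min(h_n,1)}\to0$.
\end{description}
For $s=p$ and under (H.1), condition (H.3) says that $p\log(1/h_n)=o(n)$. For fixed $p$ it follows from (H.2).

\section{Consistency of the ECVE}\label{sec:cons}

We begin with uniform convergence of the criterion.

\begin{thm}\label{uniform}
For a regular sequence, (H.1)--(H.3) imply
$\sup_{\Ub\in\Un}|L_{n,\Fa}(\Ub)-L(\Ub)|\to0$ in probability.
\end{thm}

Our main result is that the same three conditions characterize consistency.

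\begin{thm}\label{main}
If (H.1)--(H.3) hold, \texttt{ECVE} is consistent for every regular sequence. Conversely, let $\Fa$ be separating and $s\ge2k+1$. If \texttt{ECVE} is consistent for every regular sequence with normal predictors, then (H.1)--(H.3) hold.
\end{thm}

The converse concerns near minimizers, and one of its counterexamples has a binary response. Neither feature is needed at the boundary of the consistency region.

\begin{thm}\label{exact}
Let $\Fa$ be the Fourier ensemble, let $F_T$ have a positive density, and let $s\ge2k+1$. Suppose that the sequences $h_n$, $1/(nh_n^{k/2})$ and $\Gamma_n$ are bounded but do not all tend to zero. Let $\widehat\B$ be any measurable choice of an exact minimizer of \eqref{Ln} over $\Un$. Then there are a regular sequence and $d_0>0$ such that
\[
\limsup_n\Pb\big(d(\widehat\B,\B)\ge d_0\big)\ge1/2 .
\]
In this sequence $\X$ is normal, and $Y$ given $\X$ is normal with analytic mean and positive analytic variance.
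\end{thm}

Condition (H.3) has two parts. The part $s\log(ep/s)=o(n)$ is needed by every method. This is a standard application of Fano's inequality, as in \cite{LLHL}, and we record it in the form we use.

\begin{thm}\label{fano}
Let $\Fa$ be separating and $\limsup_ns\log(ep/s)/n>0$. For every, possibly randomized, estimator $\widehat\B$ there is a regular sequence with $\X\sim N(0,\I_p)$ such that $\limsup_n\Pb(d(\widehat\B,\B)\ge1/2)\ge1/2$.
\end{thm}

The other part, $s\log(1/h_n)=o(n)$, is the cost of local smoothing.

\section{Influence of $h_n$ on ECVE}\label{sec:band}

With slices that are too thin, directions that are independent of the response can appear to explain it completely.

\begin{thm}\label{collapse}
Let $\X\sim N(0,\I_p)$, $\B=(\eb_1,\dots,\eb_k)$, $s\ge2k+1$ and $h_n\to0$. Then
\[
\min\{L_{n,\Fa}(\Ub):\Ub\in\Un,\ \Ub^T\B=0\}\to0\quad\text{in probability}
\]
in either of the following cases.
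\begin{itemize}
\item[(a)] $s\log(1/h_n)/n\to\infty$, and the link and the error law are arbitrary but fixed.
\item[(b)] $\liminf_n s\log(1/h_n)/n>0$, and $Y=1_{\{\|\B^T\X\|\le\rho\}}$ for a sufficiently small fixed $\rho>0$.
\end{itemize}
\end{thm}

Informally, $h_n^{-cs}$ directions can be told apart at the resolution of a slice. When this number is exponential in $n$, one of them arranges the sample in a prescribed periodic pattern. Directions near $\B$ can be overfitted in the same way, so Theorem~\ref{exact} needs a further observation. The total weight $\sum_iw_{ij}$ of observation $j$ is small if it lies on a steep slope of the projected density. A spurious direction can place the noisiest observations on such slopes, where they hardly count.

The bandwidth rule of \cite{FB} has order $n^{-2/(k+4)}$ when the average predictor variance has order one. Replacing $n$ by $n/p$ in it gives the widest possible range of dimensions.

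\begin{cor}
Let $\Fa$ be separating and $s\ge2k+1$.
\begin{itemize}
\item[(a)] If $s=p$ and $h_n\asymp n^{-2/(k+4)}$, then \texttt{ECVE} is consistent for all regular sequences if and only if $p=o(n/\log n)$.
\item[(b)] Let $x_n=s\log(ep/s)/n$, so that $x_n=p/n$ if $s=p$. With $h_n\asymp x_n^{2/(k+4)}$, \texttt{ECVE} is consistent for all regular sequences if $x_n\to0$. If $x_n\not\to0$, no estimator is.
\end{itemize}
\end{cor}

\begin{proof}
Part (a) is a case of Theorem~\ref{main}. In (b), $x_n\ge1/n$ gives (H.2). If $x_n\to0$, then (H.1) holds and $\Gamma_n=O(x_n\log(1/x_n))\to0$. Now apply Theorems~\ref{main} and~\ref{fano}.
\end{proof}

\section{Discussion}\label{sec:disc}

We have found the exact set of dimensions, sparsity levels and bandwidths for which \texttt{ECVE} is consistent over regular models. The number $m_n$ of transformations does not enter it, and may grow arbitrarily slowly whatever $p$ is.

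The results concern global minimization of the unweighted criterion, with a deterministic bandwidth and known $k$. They give no rate of convergence and no guarantee for a local search algorithm. Theorem~\ref{exact} leaves out the extreme regimes $h_n\to\infty$, $nh_n^{k/2}\to0$ and $s\log(1/h_n)/n\to\infty$. There we prove that directions orthogonal to $\B$ can minimize the criterion up to $o_P(1)$, but we do not locate the exact minimizer.

\section*{Appendix}

Write $b=h_n^{1/2}$ and $\kappa(z)=K(\|z\|^2)$, normalized so that $\int_{\real^k}\kappa=1$. The letters $C$ and $c$ denote positive constants that depend only on $k$ and $K$. For $G\ge0$ on $\real^k$ let $\|G\|_*=\sum_{j\in\mathbb Z^k}\sup_{j+[0,1]^k}G$. Since $\kappa$ is bounded, integrable and radially nonincreasing, $\sup_{\|u\|\le R}\kappa(\cdot+u)$ has finite norm for each $R$. Put $G_\delta=\sup_{\|u\|\le2\delta}|\kappa(\cdot+u)-\kappa|$. By dominated convergence,
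\[
\omega(\delta):=\|G_\delta\|_*\to0\quad(\delta\to0),\qquad
\tau(R):=\|\kappa1_{\{\|\cdot\|\ge R\}}\|_*\to0\quad(R\to\infty).
\]

Let $\Z\in\real^k$ be random, and let $\phi$ be a random element of the unit ball of a separable Hilbert space. Set $\Psi=(1,\phi,\|\phi\|^2)$ and
\[
S(z)=\E\Big[\kappa\Big(\frac{z-\Z}b\Big)\Psi\Big],\qquad
v(a_0,a_1,a_2)=\frac{a_2}{a_0}-\frac{\|a_1\|^2}{a_0^2},\qquad
\Lambda_b(\Z,\phi)=\E\,v(S(\Z)),
\]
with $v(0)=0$. The first coordinate of $S$ is denoted by $D$. On nonnegative mixtures of values of $\Psi$, the function $v$ is a variance, so $0\le v\le1$. For two such mixtures,
\begin{equation}\label{vlip}
|v(a)-v(a')|\le C\|a-a'\|/\max(a_0,a_0').
\end{equation}
Indeed, $\|a'\|\le\sqrt3a_0'$ gives $\|a/a_0-a'/a_0'\|\le(1+\sqrt3)\|a-a'\|/a_0$, and $v$ is Lipschitz on mixtures with first coordinate one. The roles of $a$ and $a'$ are symmetric, and the case $a'=0$ is trivial.

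We write $L_n(\Ub)$ for $\Lambda_b$ evaluated at the empirical law of the pairs $(\Z_i,\Phi(Y_i))$, where $\Z_i=\Ub^T\X_i$. Thus
\begin{equation}\label{pairs}
L_n(\Ub)=\frac1n\sum_i\min_a\sum_jw_{ij}\|\Phi(Y_j)-a\|^2=\frac1{2n}\sum_{i,j,l}w_{ij}w_{il}\|\Phi(Y_j)-\Phi(Y_l)\|^2 .
\end{equation}
The criterion $L_{n,\Fa}$ is the same expression with $F_T$ replaced by the empirical law of the $t_l$.

Finally, let $\vartheta(R)=\sup_n\sup_{\|u\|=1}\Pb(|u^T\X|>R)$. Every unit vector lies in the span of some $\W$ in (R.2), and $\mathcal C$ is tight. Hence $\vartheta(R)\to0$ as $R\to\infty$ for a regular sequence.

\begin{proof}[Proof of Theorem~\ref{examples}]
The conditional law of $Y$ given $\xib=\W^T\X$ is always that of $g(\A_0^T\xib,\epsilon)$. For (R.2) it therefore suffices to place the densities of $\xib$ in an $L^1$-compact set of densities. We let $\mathcal C$ be the corresponding set of joint laws.

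In (a), the density of $\W^T\X$ is a marginal of a rotated density of $\X$. Rotations act continuously on $L^1$, and the orthogonal matrices with first columns $\B$ form a compact set. In (b), the laws of $\W^T\X'$ lie in a weakly compact set defined by a second moment bound. By Scheff\'e's lemma, convolution with $N(0,\sigma^2\I_r)$ turns weak convergence into $L^1$ convergence. In (c), take all centered log-concave densities on $\real^r$ with the given eigenvalue bounds. They include the densities of $\W^T\X$, are uniformly bounded and have uniformly exponential tails \cite[Sec.~5]{LV}. So every sequence has a weak limit point with a density, mean zero and the same eigenvalue bounds. If log-concave densities converge weakly to a density, the limit is log-concave and the convergence holds in $L^1$ \cite[Prop.~2]{CS}. This proves (R.2).

Let $m(z)=\E\Phi(g(z,\epsilon))$. The function in (R.3) is minimal at $\A_0$, and it is minimal at $\A$ only if $m(\A_0^T\xib)$ is almost surely a function of $\A^T\xib$. Suppose that this is so.

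In (a), $\E(\Phi(Y)\mid\X)$ is then a function of $(\W\A)^T\X$. By separation, so is the conditional law of $Y$, and hence $\cs\subseteq\spn\{\W\A\}$. Under the conditions of \cite{FB} we get $\spc_t\subseteq\spn\{\W\A\}$ for almost all $t$, hence for all $t$, with the same conclusion. Comparing dimensions gives $d(\A,\A_0)=0$.

In (b) and (c), suppose $d(\A,\A_0)>0$ and choose $w$ with $\A^Tw=0$ and $a=\A_0^Tw\ne0$. If the density of $\xib$ is positive on an open set $O$, then for each $t$ we have $m(\A_0^Tx+ta)=m(\A_0^Tx)$ for almost all $x\in O\cap(O-tw)$. In (b) take $O=\real^r$. In (c) take a ball $O$ about the origin. If $z$ and $z+ta$ lie in a small enough ball of $\real^k$ about the origin, then $t$ is small, and $(z,x')\in O\cap(O-tw)$ for all small $x'$. In both cases Fubini's theorem and separation show that the link is degenerate, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ident}]
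For a law in $\mathcal C$, take $\phi=\Phi(Y)$ and let $F(x)=f_{\xib}(x)\E(\Psi\mid\xib=x)$, where $f_{\xib}$ is the density of $\xib$. As an element of the Bochner space $L^1$, the function $F$ depends continuously on the law. If $\mathbf O$ is orthogonal with first $k$ columns $\A$, the corresponding function for $\A^T\xib$ is $F_\A(z)=\int F(\mathbf O(z,z'))\,dz'$. It is jointly $L^1$-continuous in the law and in $\mathbf O$. Hence the functions $F_\A$ form a compact subset of $L^1$.

The criterion in (R.3) equals $\int F_{\A,0}\,v(F_\A)$, which is $L^1$-Lipschitz in $F_\A$ by \eqref{vlip}. Its excess over the value at $\A_0$ is therefore continuous and positive on the compact set of laws and matrices with $d(\A,\A_0)\ge d_0$. So it is bounded away from zero there. Every $\Ub$ can be written as $\W\A$ with $\W$ as in (R.2), and then $d(\Ub,\B)=d(\A,\A_0)$. This gives the first claim. If $\cs$ were a proper subspace of $\spn\{\B\}$, every $k$-dimensional space containing it would minimize $L$, which the first claim excludes.
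\end{proof}

The same compactness controls the smoothing bias. With $\kappa^{(b)}=b^{-k}\kappa(\cdot/b)$, inequality \eqref{vlip} gives $|\Lambda_b(\Ub^T\X,\Phi(Y))-L(\Ub)|\le C\|\kappa^{(b)}*F_\A-F_\A\|_{L^1}$. Approximate identities converge uniformly on compact subsets of $L^1$. Thus, for a regular sequence,
\begin{equation}\label{smooth}
\lim_{b\to0}\ \sup_n\sup_\Ub|\Lambda_b(\Ub^T\X,\Phi(Y))-L(\Ub)|=0 .
\end{equation}

The next three lemmas hold for all distributions and all $b$. The first is a form of the covering lemma of \cite{DK}.

\begin{lemma}\label{cover}
For all $G\ge0$ and $z'\in\real^k$, $\ \E[G((\Z-z')/b)/D(\Z)]\le C\|G\|_*$. In particular, for every $j$ and $R$,
\begin{equation}\label{cols}
\sum_iw_{ij}\le C,\qquad\sum_{i:\|\Z_i-\Z_j\|\ge Rb}w_{ij}\le C\tau(R).
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $l$ with $\kappa\ge\kappa(0)/2$ on $[-1/l,1/l]^k$. Partition $\real^k$ into a grid of cubes $Q$ of side $b/l$ with a vertex at $z'$. Then
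\begin{equation}\label{Dlow}
D(z)\ge c\,\Pb(\Z\in Q)\quad\text{for }z\in Q.
\end{equation}
So the expectation is at most $C\sum_Q\sup_{z\in Q}G((z-z')/b)\le Cl^k\|G\|_*$. For \eqref{cols}, apply this to the empirical law with $z'=\Z_j$.
\end{proof}

\begin{lemma}\label{stable}
For two pairs defined on one probability space and $0\le\delta\le1$,
\[
|\Lambda_b(\Z,\phi)-\Lambda_b(\Z',\phi')|\le C\big\{\omega(\delta)+\Pb(\|\Z-\Z'\|>\delta b)+\E\|\phi-\phi'\|\big\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E=\{\|\Z-\Z'\|>\delta b\}$, and let $S',D'$ belong to the second pair. If $\|z-z'\|\le\delta b$, then
\[
\|S(z)-S'(z')\|\le C\,\E\Big[G_\delta\Big(\frac{z-\Z}b\Big)+\kappa\Big(\frac{z-\Z}b\Big)(\|\phi-\phi'\|+1_{\mathcal E})\Big]+C\,\E\Big[\kappa\Big(\frac{z'-\Z'}b\Big)1_{\mathcal E}\Big].
\]
By \eqref{vlip}, we bound $|v(S(z))-v(S'(z'))|$ by dividing the first term by $D(z)$ and the second by $D'(z')$. Integrate $(z,z')$ against the law of $(\Z,\Z')$, and use Fubini's theorem and Lemma~\ref{cover}. The pairs with $\|z-z'\|>\delta b$ contribute at most $\Pb(\mathcal E)$.
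\end{proof}

Apply Lemma~\ref{stable} to empirical laws with $\delta=0$. It shows that changing one observation changes $L_n(\Ub)$ by at most $C/n$, for every $\Ub$. Let $T$ be $L_n(\Ub)$, or the minimum of $L_n$ over a fixed set. For independent observations, the bounded differences inequality \cite{McD} yields
\begin{equation}\label{mcd}
\Pb(|T-\E T|\ge x)\le2e^{-cnx^2}.
\end{equation}

\begin{lemma}\label{mean}
If $L_n$ is computed from $n$ independent copies of $(\Z,\phi)$, then for all $R>0$,
\[
|\E L_n-\Lambda_b(\Z,\phi)|\le C\{(1+R/b)^k/n\}^{1/2}+C\,\Pb(\|\Z\|>R).
\]
\end{lemma}

\begin{proof}
Let $S_n$ be the empirical version of $S$, so that $\E L_n=\E\,v(S_n(\Z_1))$. Given the first observation, $S_n(\Z_1)$ has mean within $C/n$ of $S(\Z_1)$ and variance at most $CD(\Z_1)/n$. By \eqref{vlip} and $0\le v\le1$, the left side is at most $C\,\E\min\{1,(nD(\Z))^{-1/2}\}$. By \eqref{Dlow}, a cube $Q$ contributes at most $C\{\Pb(\Z\in Q)/n\}^{1/2}$. Sum over the at most $C(1+R/b)^k$ cubes that meet the ball of radius $R$, using the Cauchy--Schwarz inequality.
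\end{proof}

\begin{lemma}\label{finite}
If the laws of $Y$ lie in a set that is compact in total variation, then $\sup_\Ub|L_{n,\Fa}(\Ub)-L_n(\Ub)|=o_P(1)$, for all sequences $p_n$ and $h_n$.
\end{lemma}

\begin{proof}
Partition $\real$ into countably many Borel sets on each of which $\Phi$ oscillates by at most $\delta$. By compactness, finitely many of them carry probability at least $1-\delta$ for all $n$. So there is a fixed finite-valued function $Y^\circ$ of $Y$ with $\E\|\Phi(Y)-\Phi(Y^\circ)\|\le3\delta$. By Jensen's inequality, this bound also holds for the empirical norm $\|\cdot\|_{m_n}$ defined by the $t_l$. By Lemma~\ref{stable}, replacing $Y$ by $Y^\circ$ changes each criterion by at most $C\delta$ in expected supremum norm. After the replacement, \eqref{pairs} shows that the criteria differ by at most
\[
\max_{y,y'}\big|\|\Phi(y)-\Phi(y')\|_{m_n}^2-\|\Phi(y)-\Phi(y')\|^2\big|,
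\]
where $y,y'$ range over the values of $Y^\circ$. This is $o_P(1)$ by the law of large numbers.
\end{proof}

By Lemma~\ref{finite}, we may work with $L_n$ in all remaining proofs. Let $\vartheta_n(R)$ be the supremum of $n^{-1}\#\{i:|u^T\X_i|>R\}$ over unit vectors $u$ with at most $2s$ nonzero entries.

\begin{lemma}\label{net}
Consider a regular sequence with $s\log(ep/s)=o(n)$.
\begin{itemize}
\item[(i)] For each $R$, $\ \vartheta_n(R)\le\vartheta(R)+o_P(1)$.
\item[(ii)] For $0<\delta<1$ there is a deterministic set $\mathcal N\subset\Un$ with $\log|\mathcal N|\le C_\delta n\Gamma_n$ that contains, for each $\Ub\in\Un$, some $\Ub'$ with $\|\Ub-\Ub'\|\le\delta^2\min(b,1)$. For such a pair,
\[
|L_n(\Ub)-L_n(\Ub')|\le C\{\omega(\delta)+\vartheta_n(1/\delta)\}.
\]
\item[(iii)] If $\Gamma_n\to0$, then $\sup_{\Un}|L_n-\E L_n|=o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a fixed support, the sets $\{|u^Tx|>R\}$ are unions of two half-spaces and have VC dimension at most $Cs$. The expected uniform deviation of the empirical measure over them is at most $C\sqrt{s/n}$ \cite[Thm.~8.3.23]{Ver}. Apply the bounded differences inequality and a union bound over at most $(ep/s)^{2s}$ supports.

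(ii) Let $x=\delta^2\min(b,1)$. For each of the at most $(ep/s)^s$ sets of $s$ rows, take an $x$-net of $\spc(s,k)$ with at most $(1+2\sqrt k/x)^{ks}$ elements. This gives the size bound. If $\|(\Ub-\Ub')^T\X_i\|>\delta b$, then $|u^T\X_i|>1/\delta$ for one of the normalized columns $u$ of $\Ub-\Ub'$. Now use Lemma~\ref{stable}.

(iii) By \eqref{mcd}, $\max_{\mathcal N}|L_n-\E L_n|=o_P(1)$. By (i) and (ii), passing from $\mathcal N$ to $\Un$ changes $L_n$ and $\E L_n$ by at most $C\{\omega(\delta)+\vartheta(1/\delta)\}+o_P(1)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniform} and of sufficiency in Theorem~\ref{main}]
We compare $L_n$, $\E L_n$, $\Lambda_b$ and $L$ in turn, uniformly on $\Un$. The first difference vanishes by (H.3) and Lemma~\ref{net}. The second vanishes by (H.2) and Lemma~\ref{mean}, since $\Pb(\|\Ub^T\X\|>R)\le k\vartheta(R/\sqrt k)$. The third vanishes by (H.1) and \eqref{smooth}. This proves Theorem~\ref{uniform}. Every near minimizer satisfies $L(\Ub)-L(\B)\le\Delta_n+2\sup_{\Un}|L_{n,\Fa}-L|$, so Theorem~\ref{ident} gives consistency.
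\end{proof}

We turn to the negative results. From now on $\epsilon\sim N(0,1)$ in explicit models. These models are regular by Theorem~\ref{examples}(b) whenever $\Fa$ is separating.

\begin{proof}[Proof of Theorem~\ref{fano}]
Pass to a subsequence on which $s\log(ep/s)/n$ is bounded away from zero. Then $p'=p-k+1\to\infty$, and eventually $w=\lceil(s-k+1)/16\rceil\le p'/8$. A random $w$-subset of $\{k,\dots,p\}$ shares at least $w/2$ elements with a given one with probability at most $2^w(w/p')^{w/2}$. Greedy selection gives $N\ge(p'/4w)^{w/2}$ subsets whose pairwise intersections are smaller than $w/2$. Hence $\log N\ge cs\log(ep/s)$.

Let $u$ range over their normalized indicator vectors. The matrices $\B=(\eb_1,\dots,\eb_{k-1},u)$ lie in $\Un$ and have pairwise distances $d>1$. In the model $Y=a\exp(-\|\B^T\X\|^2)+\epsilon$, the Kullback--Leibler divergence between any two sample laws is at most $na^2/2$. By Fano's inequality, one of these $\B$ has
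\[
\Pb\big(d(\widehat\B,\B)\ge1/2\big)\ge1-\frac{na^2/2+\log2}{\log N}.
\]
For a small fixed $a>0$, this is eventually at least $1/2$.
\end{proof}

The next lemma produces spurious directions. Let $\X\sim N(0,\I_p)$, $\B=(\eb_1,\dots,\eb_k)$, $s\ge2k+1$ and $b\to0$, and let the law of $\zeta=(\B^T\X,Y)$ be fixed. Put
\[
\Un^\perp=\{\Ub\in\Un:\Ub^T\B=0\},\qquad\alpha=\liminf_n\frac{s\log(1/h_n)}{5(2k+1)n}\in[0,\infty].
\]
Write $\langle\cdot\rangle$ for the average of a periodic function over a period. A \textit{pattern} is a bounded measurable function $\psi(x,\zeta)\ge0$, with a period $\Pi$ in $x\in\real$, such that $\langle\psi(\cdot,\zeta)\rangle=1$ for all $\zeta$. Let $\chi=\E\langle\psi(\cdot,\zeta)^2\rangle$. Let $\Qb_n$ be the law of $(\Z,\zeta)$ with density $\psi(z_1/b,\zeta)/c_n$ with respect to the product of $N(0,\I_k)$ and the law of $\zeta$, where $c_n$ is the normalizing constant. Let $\bar L_n$ be the mean of $L_n$ when it is computed from $n$ independent draws from $\Qb_n$.

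\begin{lemma}\label{plant}
We have $c_n\to1$, and the law of $\zeta$ under $\Qb_n$ converges in total variation to its original law. If $\log\chi<\alpha$, then
$\min_{\Un^\perp}L_n\le\bar L_n+o_P(1)$.
\end{lemma}

\begin{proof}
Take a maximal $\sqrt b$-separated set $x_1,\dots,x_N$ in the ball of radius $1/2$ in $\spn\{\eb_{2k+1},\dots,\eb_s\}$. By comparing volumes, $N\ge(2\sqrt b)^{-(s-2k)}$. Since $s-2k\ge s/(2k+1)$, we get $\liminf n^{-1}\log N\ge\alpha$. Put
\[
u_a=(1-\|x_a\|^2)^{1/2}\eb_{k+1}+x_a,\qquad\Ub_a=(u_a,\eb_{k+2},\dots,\eb_{2k})\in\Un^\perp .
\]
For $a\ne a'$ we have $1/2\le u_a^Tu_{a'}\le1-b/2$. The normal vector $(u_a^T\X,u_{a'}^T\X)/b$ is independent of $\zeta$, and its covariance has smallest eigenvalue at least $1/(2b)$. Its reduction modulo $\Pi$ therefore has Fourier coefficients bounded by $\exp\{-\pi^2\|j\|^2/(\Pi^2b)\}$, $j\in\mathbb Z^2$. So its density converges uniformly to the uniform density, uniformly in $a\ne a'$. This proves the first two claims. With $\ell_a=\psi(u_a^T\X/b,\zeta)/c_n$ it also gives, uniformly in $a\ne a'$,
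\[
\E\ell_a=1,\qquad\E\ell_a^2=\chi+o(1),\qquad\E\ell_a\ell_{a'}=1+o(1).
\]
Consequently $\mathcal R=N^{-1}\sum_a\prod_{i=1}^n\ell_a(\X_i,Y_i)$ satisfies
\[
\E\mathcal R^2\le N^{-1}(\chi+o(1))^n+(1+o(1))^n\le e^{o(n)}.
\]
Let $T=\min_{\Un^\perp}L_n$ and fix $x>0$. Under the sample law with density $\prod_i\ell_a(\X_i,Y_i)$, the pairs $(\Ub_a^T\X_i,\zeta_i)$ are independent draws from $\Qb_n$. By \eqref{mcd}, for large $n$ the event $\{T\le\bar L_n+x\}$ has probability at least $1/2$ under each of these laws. By the Cauchy--Schwarz inequality,
\[
1/4\le\big(\E\,\mathcal R1_{\{T\le\bar L_n+x\}}\big)^2\le e^{o(n)}\,\Pb(T\le\bar L_n+x).
\]
Comparison with \eqref{mcd} for $T$ forces $\E T\le\bar L_n+2x$ for large $n$. Another application of \eqref{mcd} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{collapse}]
Let $Y^\circ$ be a function of $Y$ that takes the values $y_1,\dots,y_l$ with probabilities $\gamma_1,\dots,\gamma_l>0$. Divide $[0,\Pi)$ into intervals $I_j$ with lengths proportional to $\sqrt{\gamma_j}$. When $Y^\circ=y_j$, let $\psi(\cdot,\zeta)$ be the periodic extension of $\Pi1_{I_j}/|I_j|$. Then $\chi=(\sum_j\sqrt{\gamma_j})^2$, and neither $\chi$ nor $\sup\psi$ depends on $\Pi$.

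By Lemmas~\ref{stable} and~\ref{plant}, replacing $Y$ by $Y^\circ$ changes $\bar L_n$ by at most $C\,\E\|\Phi(Y)-\Phi(Y^\circ)\|+o(1)$. After the replacement, the choice $a=\Phi(Y_i^\circ)$ in \eqref{pairs} gives
\[
L_n\le\frac4n\sum_j\sum_iw_{ij}1_{\{Y_i^\circ\ne Y_j^\circ\}}.
\]
Under $\Qb_n$, the value of $Y^\circ$ is determined by the slab in which $\Z$ lies. By \eqref{cols}, the inner sum is at most $C\tau(\sqrt\Pi)$ if $\Z_j$ is farther than $b\sqrt\Pi$ from all slab boundaries, and at most $C$ otherwise. The second case has probability at most $2l\,\Pi^{-1/2}\sup\psi+o(1)$. Since $\Pi$ can be taken arbitrarily large, Lemma~\ref{plant} gives
\[
\min_{\Un^\perp}L_n\le C\,\E\|\Phi(Y)-\Phi(Y^\circ)\|+o_P(1)\qquad\text{if }\ 2\log\sum_j\sqrt{\gamma_j}<\alpha .
\]
In (a), $\alpha=\infty$, and $Y^\circ$ can be chosen as in Lemma~\ref{finite} to make the expectation arbitrarily small. In (b), take $Y^\circ=Y$ and note that $\sqrt{\gamma_1}+\sqrt{\gamma_2}\to1$ as $\rho\to0$.
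\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{main}]
Suppose that one of (H.1)--(H.3) fails. Then, along a subsequence, one of the following holds:
\begin{enumerate}
\item $s\log(ep/s)/n$ is bounded away from zero;
\item $\Gamma_n\to0$ and $b\to b_\infty\in(0,\infty]$;
\item $\Gamma_n\to0$, $b\to0$ and $nb^k\to\mu\in[0,\infty)$;
\item $s\log(ep/s)=o(n)$, $b\to0$, and $s\log(1/h_n)/n$ is bounded away from zero.
\end{enumerate}
We work along that subsequence. Case 1 is settled by Theorem~\ref{fano}. Consistency also fails whenever $\min_{\Un^\perp}L_n\le\min_{\Un}L_n+o_P(1)$, as a slowly vanishing $\Delta_n$ shows. Since $L_n\ge0$, Theorem~\ref{collapse}(b) settles Case 4.

For the other cases, let $(\G_1,\G_2,\G_3)$ be standard normal in $\real^k\times\real^k\times\real^{p-2k}$. Put $\B=(\eb_1,\dots,\eb_k)$, $\Ub_0=(\eb_{k+1},\dots,\eb_{2k})$ and $Y=\exp(-\|\G_1\|^2)+\epsilon$. The constant $\eta\in(0,1)$ will be chosen below.

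\textit{Case 2.} Let $\X=(\eta\G_1,\ \G_1/\eta+\eta\G_2,\ \G_3)$. By Lemmas~\ref{mean} and~\ref{net}, $L_n(\Ub)=\Lambda_b(\Ub^T\X,\Phi(Y))+o_P(1)$ uniformly on $\Un$. Put
\[
V=\E\|\Phi(Y)-\E\Phi(Y)\|^2=\Lambda_b(0,\Phi(Y)),\qquad V_*=\E\|\Phi(Y)-\E(\Phi(Y)\mid\G_1)\|^2 .
\]
These do not depend on $\eta$, and $V_*<V$ by separation. If $b_\infty=\infty$, Lemma~\ref{stable} with $\Z'=0$ shows that $L_n\to V$ uniformly, so $\Ub_0$ is a near minimizer.

Let $b_\infty<\infty$. The covariance of $\X$ has operator norm at most $C/\eta^2$. Hence $d(\Ub,\B)\le\eta^2$ implies $\E\|\Ub^T\X\|^2\le C\eta^2$. Apply Lemma~\ref{stable} with $\delta=\sqrt\eta$. For these $\Ub$, the value $\Lambda_b(\Ub^T\X,\Phi(Y))$ is within $C\{\omega(\sqrt\eta)+\eta/b^2\}$ of $V$. At $\Ub_0$ it is within the same distance of $\Lambda_b(\G_1/\eta,\Phi(Y))=\Lambda_{\eta b}(\G_1,\Phi(Y))$. By \eqref{smooth} for standard normal predictors, the latter tends to $V_*$ as $\eta b\to0$. So for small $\eta$, with probability tending to one, every exact minimizer has $d(\Ub,\B)>\eta^2$.

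\textit{Case 3.} Let $\X=(\G_1,\G_2/\eta,\G_3)$. At $\Ub_0$, the density of $\Z_1-\Z_2$ is at most $\eta^k$. The choice $a=\Phi(Y_i)$ in \eqref{pairs} gives
\begin{equation}\label{spread}
\E L_n(\Ub_0)\le4\,\E\sum_{j\ne1}w_{1j}\le Cn\,\E\kappa\Big(\frac{\Z_1-\Z_2}b\Big)\le Cnb^k\eta^k .
\end{equation}
If $\mu=0$, then $\Ub_0$ is a near minimizer.

Let $\mu>0$. The variance of $\Phi(x+\epsilon)$ is continuous in $x$, and it is positive because $\Phi$ is injective. Let $v_0>0$ be its minimum over $x\in[0,1]$. Conditioning on the predictors in \eqref{pairs} and using $w_{1j}\le w_{11}$, we get
\[
\E L_n(\Ub)\ge v_0\,\E\Big(1-\sum_jw_{1j}^2\Big)\ge v_0\,\E(1-w_{11}).
\]
If $d(\Ub,\B)\le\eta$, then $\|\Ub_0^T\Ub\|\le\eta$, so $\Ub^T\X$ is centered normal with covariance between $\I_k$ and $2\I_k$. With probability at least $c(1-e^{-cnb^k})$, some $j\ne1$ then has $\kappa((\Z_1-\Z_j)/b)\ge\kappa(0)/2$, which implies $w_{11}\le2/3$. Thus $\E L_n(\Ub)$ has a positive lower bound that does not depend on $\eta$. Choose $\eta$ so that \eqref{spread} is eventually below half of this bound. By Lemma~\ref{net}(iii), with probability tending to one, every exact minimizer has $d(\Ub,\B)>\eta$.
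\end{proof}

For Theorem~\ref{exact} we need a different model in Case 4. Let $\Fa$ be as in that theorem. With $\G_1,\G_2,\G_3,\B,\Ub_0$ as above and constants $\eta,\rho\in(0,1]$ and $\nu>0$, put
\begin{equation}\label{hetero}
\X=(\eta\G_1,\ \G_2/\eta,\ \G_3),\qquad Y=\exp\{\nu(\rho^2-\|\G_1\|^2)\}\,\epsilon .
\end{equation}
Let $O=\{\|\G_1\|\le\rho\}$ and $\gamma=\Pb(O)$. For large $\nu$, the response is widely dispersed on $O$ and close to zero off $O$. The next lemma shows that no direction near $\B$ can conceal this noise.

\begin{lemma}\label{near}
Let $b\to0$, $s\log(ep/s)=o(n)$ and $\Gamma_n=O(1)$. For every $\rho$ there is $c_\rho>0$ with the following property. If $\limsup_n\eta^k/(nb^k)\le c_\rho$, there is $d_0>0$ such that, for all sufficiently large $\nu$,
\[
\Pb\big(L_n(\Ub)\ge\gamma/2\text{ for all }\Ub\in\Un\text{ with }d(\Ub,\B)\le d_0\big)\to1 .
\]
\end{lemma}

\begin{proof}
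Choose $\rho_1<\rho_2<\rho$ with $\Pb(\|\G_1\|\le\rho_1)=3\gamma/4$. Put
\[
I=\{i:\|\B^T\X_i\|\le\eta\rho_1\},\qquad J=\{j:\|\B^T\X_j\|\le\eta\rho_2\},\qquad x=\eta(\rho_2-\rho_1)/3 .
\]
Let $\delta>0$ be small, depending only on $\gamma$, $k$ and $K$. For $\Ub\in\Un$ with $d(\Ub,\B)\le2d_0$, let $\mathcal E=\{i:\|(\Ub\Ub^T-\B\B^T)\X_i\|>x\}$. The matrix here has at most $2k$ nonzero eigenvalues, and the corresponding eigenvectors are $2s$-sparse. Hence $|\mathcal E|/n\le2k\,\vartheta_n(x/(2d_0))$. By Lemma~\ref{net}(i) we can fix $d_0$ so that, with probability tending to one, $|\mathcal E|\le\delta n$ for all these $\Ub$.

If $i\in I\setminus\mathcal E$ and $j\notin J\cup\mathcal E$, then $\|\Z_j\|-\|\Z_i\|\ge x$. By \eqref{cols},
\begin{equation}\label{leak}
\frac1n\sum_{i\in I\setminus\mathcal E}\ \sum_{j\notin J\setminus\mathcal E}w_{ij}\le C\delta+C\tau(x/b).
\end{equation}
The points $\Z_j$ with $j\in J\setminus\mathcal E$ lie in the ball of radius $2\eta$. Cover it by at most $C(1+\eta^k/b^k)$ disjoint cubes $Q$ of side $b$. If $c_\rho$ is small, there are eventually at most $\delta n/2$ of them.

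By the Riemann--Lebesgue lemma, there is $R$ such that $|y-y'|>R$ implies that the inner product of $\Phi(y)$ and $\Phi(y')$ is at most $\delta$. Let
\[
N_Q=\sup_y\#\{j\in J:\Z_j\in Q,\ |Y_j-y|\le R\}.
\]
Expanding the square gives
\[
\Big\|\sum_jw_{ij}\Phi(Y_j)\Big\|^2\le\delta+\sup_y\sum_jw_{ij}1_{\{|Y_j-y|\le R\}}
\le\delta+\sum_{j\notin J\setminus\mathcal E}w_{ij}+\sum_QN_Q\max_{j:\Z_j\in Q}w_{ij}.
\]
Lemma~\ref{cover} with $G=\sup_{\|u\|\le\sqrt k}\kappa(\cdot+u)$ gives $\sum_i\max_{j:\Z_j\in Q}w_{ij}\le C$. Since $\|\Phi\|=1$, the local variance at $i$ is one minus the left side of the last display. Summing over $i\in I\setminus\mathcal E$ and using \eqref{leak}, we obtain
\begin{equation}\label{lower}
L_n(\Ub)\ge\frac{|I|}n-C\delta-C\tau(x/b)-\frac Cn\sum_QN_Q .
\end{equation}

Fix $\Ub$ and condition on the predictors. If $\sum_QN_Q\ge\delta n$, there is a subset of $J$ with at least $\delta n$ elements, all projected into the cubes, in which responses from the same cube differ by at most $2R$. Fix such a subset and condition on the response with the smallest index in each cube. At least $\delta n/2$ other responses must then fall into prescribed intervals of length $4R$. They are independent, with densities at most $e^{-\nu(\rho^2-\rho_2^2)}$. So for large $\nu$,
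\[
\Pb\Big(\sum_QN_Q\ge\delta n\Big)\le2^n\big(4R\,e^{-\nu(\rho^2-\rho_2^2)}\big)^{\delta n/2}.
\]

Take the net of Lemma~\ref{net}(ii) with a parameter so small that $d(\Ub,\Ub')\le d_0$ and, with probability tending to one, $|L_n(\Ub)-L_n(\Ub')|\le\delta$ for all $\Ub$. The net has $e^{O(n)}$ elements and does not depend on $\nu$. For large $\nu$, a union bound therefore gives $\sum_QN_Q<\delta n$ at all net points, with probability tending to one. By \eqref{lower}, $L_n\ge3\gamma/4-C\delta-o_P(1)$ uniformly on $\{d(\Ub,\B)\le d_0\}$. Choose $\delta$ with $C\delta<\gamma/4$.
\end{proof}

In contrast, a direction orthogonal to $\B$ can conceal it.

\begin{lemma}\label{hide}
In \eqref{hetero} let $\eta=1$, $s\ge2k+1$, $b\to0$, $nb^k\to\infty$ and $\alpha>0$. There is $\rho$ such that, for all sufficiently large $\nu$,
$\min_{\Un^\perp}L_n\le\gamma/8+o_P(1)$.
\end{lemma}

\begin{proof}
Let $\kappa_1$ be the first marginal of $\kappa$. It is an even density that is positive near zero. Put $M(\theta)=\int_0^1\kappa_1(u)e^{\theta u}\,du$. Choose $\theta>0$ with $M(\theta)\ge200$, and then $R>0$ with $\int_{|u|>R}\kappa_1\le M(-\theta)/200$.

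For $\Pi\ge2R+6$, consider the $\Pi$-periodic function that equals $e^{\theta x}$ for $|x|\le R+2$ and $1$ on the rest of a period. Let $\lambda_0$ be its multiple with $\langle\lambda_0\rangle=1$. Let $\beta$ be the periodic extension of $(\Pi/2)1_{[-1,1]}$, and put
\[
\lambda_\gamma=(1-\gamma)\lambda_0+\gamma\beta,\qquad\varrho_\gamma=\lambda_\gamma/(\kappa_1*\lambda_\gamma).
\]
Both pieces of $\lambda_0$ have length at least two. So, for every $x$ and one choice of sign, $\lambda_0(x\pm u)\ge e^{-\theta u}\lambda_0(x)$ for $0<u<1$. Hence $\varrho_0\le1/M(-\theta)$ everywhere. For $|x|\le R+1$, integrating over $[x,x+1]$ gives $\varrho_0(x)\le1/M(\theta)$. It follows that $\kappa_1*\varrho_0\le1/100$ on $[-1,1]$.

Use the pattern $\psi=\beta$ on $O$ and $\psi=\lambda_0$ off $O$. It has $\chi=(1-\gamma)\langle\lambda_0^2\rangle+\gamma\Pi/2$. Since $\langle\lambda_0^2\rangle\to1$ as $\Pi\to\infty$, we can fix $\Pi$ with $\log\langle\lambda_0^2\rangle<\alpha$. Since $\varrho_\gamma\to\varrho_0$ uniformly as $\gamma\to0$, we can then fix $\rho$ so small that
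\begin{equation}\label{choice}
\log\chi<\alpha,\qquad\kappa_1*\varrho_\gamma\le1/50\ \text{ on }[-1,1].
\end{equation}

We now compute under $\Qb_n$. Let $q(z)=\E[\kappa((z-\Z)/b)1_O]/D(z)$ be the local share of $O$. A variance is at most the second moment about $\Phi(0)$, so Lemma~\ref{cover} gives
\begin{equation}\label{twoterms}
\Lambda_b(\Z,\Phi(Y))\le4\,\E q(\Z)+C\,\E\big[1_{O^c}\|\Phi(Y)-\Phi(0)\|^2\big].
\end{equation}
Let $\varphi$ be the $N(0,\I_k)$ density. The density of $\Z$ is $\varphi(z)\lambda_\gamma(z_1/b)/c_n$, so its laws are tight. Since $\varphi$ is positive, bounded and uniformly continuous, and $\lambda_\gamma$ is bounded away from zero,
\[
q(z)=\frac{\gamma\int\kappa(u)\varphi(z+bu)\beta(z_1/b+u_1)\,du}{\int\kappa(u)\varphi(z+bu)\lambda_\gamma(z_1/b+u_1)\,du}
=\gamma\,\frac{\kappa_1*\beta}{\kappa_1*\lambda_\gamma}(z_1/b)+o(1)
\]
uniformly on compact sets. Averaging over the period, and using the symmetry of $\kappa_1$ and \eqref{choice}, we find
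\[
\E q(\Z)\to\gamma\,\langle\varrho_\gamma\,(\kappa_1*\beta)\rangle=\gamma\,\langle\beta\,(\kappa_1*\varrho_\gamma)\rangle\le\gamma/50 .
\]
By Lemma~\ref{plant}, the last term of \eqref{twoterms} converges to its value under the original law. That value tends to zero as $\nu\to\infty$, because $Y\to0$ off $O$ and $\Phi$ is continuous. For large $\nu$ we thus have $\limsup_n\Lambda_b\le\gamma/8$. Lemma~\ref{mean} gives $\limsup_n\bar L_n\le\gamma/8$, and Lemma~\ref{plant} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Consider the four cases in the proof of necessity. The boundedness assumptions give $b_\infty<\infty$ in Case 2 and $\mu>0$ in Case 3. The arguments for Cases 1--3 then apply to exact minimizers, and their models have the stated form.

In Case 4, pass to a further subsequence with $nb^k\to\mu\in(0,\infty]$, and use model \eqref{hetero}. If $\mu=\infty$, take $\eta=1$ and take $\rho$ from Lemma~\ref{hide}. If $\mu<\infty$, take $\rho=1$ and note that \eqref{spread} holds for this model too. Choose $\eta$ so small that $\eta^k/\mu\le c_\rho$ and the right side of \eqref{spread} is eventually at most $\gamma/8$, and apply \eqref{mcd}.

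In both situations, for large $\nu$ we have $\min_{\Un}L_n\le\gamma/8+o_P(1)$. By Lemma~\ref{near}, $L_n\ge\gamma/2$ on $\{d(\Ub,\B)\le d_0\}$ with probability tending to one. By Lemma~\ref{finite}, $\Pb(d(\widehat\B,\B)>d_0)\to1$ along the subsequence.
\end{proof}

\end{document}
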